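# A thin high dimensional distribution on which Conservative Hamiltonian Monte Carlo mixes exponentially faster than tame symplectic proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative Hamiltonian Monte Carlo (CHMC), introduced by McGregor and Wan, replaces the symplectic integrator of Hamiltonian Monte Carlo (HMC) by an energy-preserving one. We ask how large the resulting gain can be when both algorithms use the identity mass matrix. We give a family of smooth unimodal targets in dimension $d$. On its sufficiently thin members, CHMC with a discrete chain rule integrator mixes in $O(\log d)$ iterations of one exactly solved implicit step each. HMC needs $\Omega(d/\log d)$ iterations on every member, and $e^{\Omega(d)}$ on members whose cross-section changes abruptly. This holds for Leapfrog, for every symmetric splitting method and for the exact flow, with any state-independent step size and integration length. The lower bounds extend to all reversible symplectic proposals that are *tame*, meaning that their thin components are Lipschitz apart from a few arbitrary collective variables. The main tool is a non-squeezing theorem for Gaussian measures. If half of the frequencies of one harmonic system are out of resonance with those of another, then a symplectic map with bounded bi-Lipschitz constant can match only an exponentially small part of their Gibbs measures.

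**Keywords:** Hamiltonian Monte Carlo | energy-preserving integrator | mixing time | symplectic non-squeezing

Hamiltonian Monte Carlo [1, 2] samples a density $\pi\propto e^{-U}$ on $\mathbb R^d$ through the Hamiltonian $H(q,p)=U(q)+\frac12|p|^2$. Each iteration draws a Gaussian momentum, applies a proposal map $\Psi$, and accepts with probability $\min(1,e^{-\Delta H})$. The map is usually symplectic, and it is $R$-reversible: $R\circ\Psi\circ R\circ\Psi=I$ for $R(q,p)=(q,-p)$. Energy errors force the step size to shrink as $d$ grows [3]. McGregor and Wan [4] therefore proposed CHMC, in which $\Psi$ preserves $H$ and its Jacobian determinant is either computed or approximated. They bounded the resulting stationarity error, and observed faster convergence than with Leapfrog on thin targets.

If fewer rejections were the only benefit, HMC with the exact flow would be the limit of what CHMC can achieve. Existing lower bounds do not say whether this is so. They concern a particular proposal, such as Leapfrog [5] or the exact flow [6], or they rest on energy barriers [7] or large energy variations [8], which also impede conservative proposals.

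We show that CHMC can be exponentially faster than the exact flow, and that the cause is symplecticity itself. In our example $U$ has a single critical point, and its law under $\pi$ is the same as for a standard Gaussian target. To cross the target, a proposal must carry one Gaussian cross-section onto another of equal volume and different shape. A conservative integrator does this in one step. We prove that a tame symplectic map almost never does, even if it is designed with full knowledge of the target.

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\gamma$ is the standard Gaussian measure. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

## 1. Conservative versus symplectic proposals

Let $n\ge2$, $d=2n+1$ and $q=(x,y)$ with $y=(y_1,y_2)\in\mathbb R^n\times\mathbb R^n$. A *profile* is a smooth function $s:\mathbb R\to[-\log2,\log2]$ such that each of
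$$S_0=\{x:s(x)=0\},\qquad S_1=\{x:|s(x)|=\log 2\}$$
has Gaussian measure at least $1/4$. Put $\eta=1-\gamma(S_0)-\gamma(S_1)$. For a thickness $\varepsilon>0$, the target is given by
$$U(q)=\tfrac12x^2+\tfrac12|z|^2,\qquad z=\varepsilon^{-1}\Omega(x)y,\qquad \Omega(x)=\operatorname{diag}\big(e^{s(x)}I_n,\;e^{-s(x)}I_n\big).\tag{1}$$
This is a two-sided variant of Neal's funnel [9], in which one block narrows as the other widens.

Write $p=(\xi,v)$, $w=(z,v)\in\mathbb R^{4n}$ and $u=(x,\xi,w)$. Since $\det\Omega=1$, the map $(q,p)\mapsto u$ has constant Jacobian. Also $H=\frac12|u|^2$, so $u$ has law $\gamma$ at equilibrium. Primes denote proposed values. For a transition kernel $P$ on positions, let
$$t_{\rm mix}=\min\Big\{k:\ \sup_{U(q)\le d}\|P^k(q,\cdot)-\pi\|_{TV}\le\tfrac18\Big\}.$$

Let $\bar g=(g+g')/2$ and $\Delta g=g'-g$. Let $\Omega^{[1]}=\Delta\Omega/\Delta x$, extended smoothly to $x'=x$. We use the scheme
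$$\Delta q=\tau\bar p,\qquad \Delta p=-\tau\overline\nabla U,\qquad \overline\nabla U=\big(\bar x+\varepsilon^{-1}\bar z\cdot\Omega^{[1]}\bar y,\ \ \varepsilon^{-1}\bar\Omega\bar z\big),\tag{2}$$
and denote its solution map by $\Psi_\tau$.

> **Pseudocode 1: one iteration of CHMC [4] with scheme (2)**
>
> 1. Draw $p\sim\mathcal N(0,I)$, and draw $\tau$ uniformly from $\{2,2\varepsilon\}$.
> 2. Compute $(q',p')=\Psi_\tau(q,p)$.
> 3. Move to $q'$, either always (unit Jacobian) or with probability $\min(1,|\det D\Psi_\tau|)$ (full Jacobian).

**Theorem 1 (Logarithmic mixing of CHMC).** *Fix $n$, a profile $s$ and $\kappa\in(0,1)$, and let $k=\lceil5\log(8\sqrt d/\kappa)\rceil$. There is $\varepsilon_0=\varepsilon_0(n,s,\kappa)>0$ such that, for $\varepsilon<\varepsilon_0$, both versions of Pseudocode 1 satisfy*
$$\sup_{U(q)\le d}\|P^k(q,\cdot)-\pi\|_{TV}\le\kappa.$$

The proof is in *SI Appendix*, Section E.

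We next describe the competing proposals. Let $\mathcal T$ be the set of $w$ for which both $n\times2$ matrices $Z_b=[z_b\ v_b]$, $b=1,2$, have their singular values in $(\sqrt{n/2},\sqrt{2n})$. Then $\gamma(\mathcal T^c)\le Ce^{-cd}$ [10, Theorem 4.6.1].

**Definition.** Let $L\ge1$ and let $r\ge1$ be an integer. A $C^1$ map $\Psi$ is *$(L,r)$-tame* if
$$w'=F_{\lambda(u)}(w)\qquad\text{on the open set }\{u:\ w,w'\in\mathcal T\},$$
where $\lambda$ is a $C^1$ function with values in $[-1,1]^r$, and $(\lambda,w)\mapsto F_\lambda(w)$ is a $C^1$ map with two properties:

- Each $F_\lambda$ is $L$-Lipschitz on $\mathbb R^{4n}$.
- For $w\in\mathcal T$, both $F_\lambda(w)$ and $DF_\lambda(w)$ are $d^3$-Lipschitz in $\lambda$, with the maximum norm on $\lambda$ and the operator norm on $DF_\lambda$.

No bound is placed on the derivatives of the collective variables $\lambda(u)$, or of $x'$ and $\xi'$. This is what admits arbitrarily long trajectories. Every $C^1$ map that commutes with the $O(n)\times O(n)$ symmetry of (1) is $(4,8)$-tame (*SI Appendix*, Section C), but tame maps need not have any symmetry.

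**Theorem 2 (Lower bound for tame symplectic proposals).** *Suppose that each HMC iteration draws its proposal map independently from a fixed distribution on $R$-reversible, $(L,r)$-tame, symplectic $C^1$ diffeomorphisms. Then, for every profile and every $\varepsilon>0$,*
$$t_{\rm mix}\ \ge\ c\,\max\left\{\frac{d}{L^{14}\,r\log d},\ \ \frac1{\eta+d^{Cr}e^{-cd/L^6}}\right\}.$$

The proof is in *SI Appendix*, Section D. Taking $(L,r)=(4,8)$ and $\kappa=1/8$ gives the following.

**Corollary 1 (Separation).** *Let HMC use the exact flow, Leapfrog, or any symmetric splitting into kinetic and potential flows. Its step size and integration length may be fixed, or drawn independently from any fixed distribution. For every profile and every $\varepsilon$, it has $t_{\rm mix}\ge cd/\log d$. For profiles with $\eta\le e^{-d}$, it has $t_{\rm mix}\ge ce^{cd}$. In both cases CHMC has $t_{\rm mix}\le C\log d$ once $\varepsilon$ is small enough.*

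### Implementation details

Scheme (2) is a discrete gradient method [11]. It averages the inner variable $z$ of a quadratic energy, as in the method of Simo and Tarnow [12]. The identities
$$\Delta U=\bar x\,\Delta x+\bar z\cdot\Delta z,\qquad \varepsilon\,\Delta z=\bar\Omega\,\Delta y+(\Delta\Omega)\bar y$$
give $\overline\nabla U\cdot\Delta q=\Delta U$, so every solution preserves $H$. The scheme is consistent and symmetric, hence of second order. If $(u,u')$ solves it, so does $(Ru',Ru)$. When $x'\neq x$ it uses no derivatives of the target.

We assume that (2) is solved exactly. Let $E(\varepsilon)$ be the supremum of those $E$ such that, for both step sizes, (2) has a unique and nondegenerate solution whenever $H<E$. Then $\Psi_\tau$ is an $R$-reversible diffeomorphism of $\{H<E(\varepsilon)\}$. We let it be the identity elsewhere. Section E of the *SI Appendix* shows that $E(\varepsilon)\to\infty$ as $\varepsilon\to0$.

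## 2. Results

### Non-squeezing of Gaussian measures

Identify $\mathbb R^N$ with $\mathbb C^m$, where $N=2m$. For $\alpha\in[0,2]^m$, let $J_\alpha$ be the real skew matrix of the map $(w_j)\mapsto(i\alpha_jw_j)$. When all $\alpha_j>0$, the measure $\gamma$ is the Gibbs measure of oscillators with frequencies $\alpha_j$ and canonical coordinates $w_j/\sqrt{\alpha_j}$. A map between two such systems is symplectic exactly when $D\Psi J_\alpha D\Psi^T=J_\beta$. Define the set of low order resonances
$$\Lambda(\alpha)=\{k\cdot\alpha:\ k\in\mathbb Z^m,\ |k|_1\le8L^2\}.$$

**Theorem 3 (Gaussian non-squeezing).** *Let $L\ge1$, $0<\delta\le1$ and $\alpha,\beta\in[0,2]^m$. Suppose that at least half of the $\beta_j$ lie at distance at least $\delta$ from $\Lambda(\alpha)$. Let $S\subset\mathbb R^N$ be open, and let $\Psi:S\to\mathbb R^N$ be $C^1$ and $L$-bi-Lipschitz, with $D\Psi J_\alpha D\Psi^T=J_\beta$. Then every measure $\mu$ on $S$ with $\mu\le\gamma$ and $\Psi_*\mu\le\gamma$ satisfies*
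$$\mu(S)\le\exp\big(-cN\delta^2/L^6\big).$$

The proof is in *SI Appendix*, Sections A and B. As an example, let $\alpha=(1,\dots,1)$, and let half of the $\beta_j$ equal $2$ and the other half $1/2$. A linear volume-preserving map matches the two Gibbs measures exactly. Comparing the norms of $J_\alpha$ and $J_\beta$ rules out symplectic maps only for $L<\sqrt2$. Theorem 3 shows that the matched mass tends to zero whenever $L=o(N^{1/6})$.

Gromov's non-squeezing theorem [13] gives no such statement, because Katok [14] showed that its obstruction disappears once a set of small measure may be discarded. The closest result we know is that of Sackel, Song, Varolgunes and Zhu [15]. In dimension four, they prove that an $L$-Lipschitz symplectic embedding of a ball leaves volume of order at least $L^{-2}$ outside a narrower cylinder. A mixing bound requires that nearly all of the mass be lost, which is what Theorem 3 provides in high dimension.

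The proof shows that $\Psi$ must nearly intertwine the two Hamiltonian flows. It is thus a quantitative form of the observation behind the Ge–Marsden theorem [16]. We detect the intertwining through Gaussian integration by parts for Poisson brackets, which is the classical KMS identity [17].

### The two-sided funnel

For fixed $x$, the variables $w$ in (1) oscillate with frequencies $e^{\pm s(x)}/\varepsilon$. After removing the common factor $1/\varepsilon$, a jump from $S_0$ to $S_1$ is the example above. The remaining degree of freedom and the collective variables change the derivative of the proposal only by a matrix of low rank. The proof of Theorem 3 tolerates such changes.

For standard integrators there is also a familiar explanation. They conserve the angular momentum $y_1\wedge v_1$, whose norm at equilibrium is close to $\varepsilon ne^{-s(x)}$, so they cannot change $s$ by much. This is related to the adiabatic invariance of strongly constrained motion [18]. Theorem 2 shows that breaking the symmetry with a tame map does not help.

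Scheme (2) behaves differently. As $\varepsilon\to0$, its step with $\tau=2$ tends to
$$(x,\xi,w)\mapsto(\xi,-x,-w).$$
This map resamples $x$ and rescales $y$ to fit the new cross-section.

### Sharpness

The dependence on $N\delta^2$ in Theorem 3 is optimal, as linear maps show. Some restriction on $L$ is also needed. In the example above, a map with $L\le CN$ matches a third of the mass. The least bi-Lipschitz constant that achieves this therefore lies between $cN^{1/6}$ and $CN$. Both constructions are in *SI Appendix*, Section F.

## 3. Discussion

Giving up symplecticity can gain much more than a higher acceptance probability. The exact flow never rejects, yet it is exponentially slower than CHMC on thin targets (1) with a steep profile. For any fixed profile, it is slower by a factor of order at least $d/\log^2d$ once the target is thin enough.

The comparison is made at a fixed kinetic energy. The proof of Theorem 2 also applies to mass matrices $M=\operatorname{diag}(m_0,m_1I_{2n})$, after replacing $p$ by $M^{-1/2}p$ in $u$. It does not cover other constant masses, position-dependent masses [19], or a reparametrization of the target. Theorem 1 uses the least-squares form of $U$, and its threshold $\varepsilon_0$ is not explicit. We do not claim it for the Itoh–Abe or Average Vector Field schemes considered in [4].

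It would be useful to know which other conservative integrators transport cross-sections correctly at large step sizes. The energy- and volume-preserving methods of McKeon and Hegarty [20] are natural ones to examine. The optimal power of $L$ in Theorem 3 also remains open.

## 4. Materials and methods

All proofs are in the *SI Appendix*. Besides Kirszbraun's extension theorem and elementary Gaussian calculus, they use the following results.

- **Talagrand's inequality** [21]. If a probability measure satisfies $\rho\le e^K\gamma$, then $W_2(\rho,\gamma)\le\sqrt{2K}$.
- **Regularity of optimal transport** [22]. The Brenier map between two smooth positive probability densities on $\mathbb R^N$ is a smooth diffeomorphism with positive definite derivative.
- **Complex Hermite polynomials** [23]. The space $L^2(\gamma;\mathbb C)$ has an orthonormal basis $h_{ab}$, with $a,b\in\mathbb N_0^m$. Here $h_{ab}$ has Hermite degree $|a|+|b|$, and $h_{ab}(e^{tJ_\alpha}w)=e^{it(a-b)\cdot\alpha}h_{ab}(w)$.
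- **The Bretagnolle–Huber inequality** [24]. Probability densities satisfy $\int\min(f,g)\ge\frac12e^{-\mathrm{KL}(f\|g)}$.

## SI Appendix

### A. Averages of derivatives under a change of measure

The derivative of a Lipschitz map need not be continuous, so Talagrand's inequality alone does not control its averages. We also use the term that is discarded in the transport proof of that inequality [25]. For matrices, write $\langle A,B\rangle=\operatorname{tr}(AB^T)$.

**Lemma 1.** *Let $\rho\le e^K\gamma$ be a probability measure on $\mathbb R^N$, with $K\le N$. Let $F:\mathbb R^N\to\mathbb R^N$ be $\ell$-Lipschitz. Let $A$ be a smooth matrix field with $\|A\|\le a$ and $\|A(w)-A(\tilde w)\|_F\le a|w-\tilde w|$. Then*
$$\big|\mathbb E_\rho\langle DF,A\rangle-\mathbb E_\gamma\langle DF,A\rangle\big|\le8\ell a\sqrt{NK}.$$

*Proof.* The integrand is bounded. By Ornstein–Uhlenbeck smoothing, we may therefore assume that $f=d\rho/d\gamma\le e^K$ is smooth and positive. Let $T=I+V$ be the Brenier map from $\gamma$ to $\rho$, and let $t_i>0$ be the eigenvalues of $DT$. With $\psi(t)=t-1-\log t\geq 0$, the change of variables formula reads
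$$\log f(T)=\tfrac12|V|^2+\sum_i\psi(t_i)+(w\cdot V-\operatorname{div}V).$$
Integrate against $\chi\,d\gamma$, for cutoffs $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. The last term contributes $\int\nabla\chi\cdot V\,d\gamma$, which tends to zero. Hence
$$\tfrac12\mathbb E_\gamma|V|^2+\mathbb E_\gamma\sum_i\psi(t_i)\le K.$$
Since $\psi(t)\ge(t-1)^2/(2\max(1,t))$, we have $|t-1|\le\sqrt{2\psi(t)}+2\psi(t)$. It follows that
$$\mathbb E_\gamma\|DV\|_1\le\sqrt{2NK}+2K\le4\sqrt{NK}.$$

By the chain rule, the difference to be estimated equals
$$\mathbb E_\gamma\langle DF(T),A(T)-A\rangle-\mathbb E_\gamma\langle DF(T)DV,A\rangle+\mathbb E_\gamma\langle D(F\circ T-F),A\rangle.$$
In absolute value, the first term is at most $\ell a\sqrt{2NK}$ and the second is at most $4\ell a\sqrt{NK}$.

Integration by parts, with the same cutoffs, turns the third term into $\mathbb E_\gamma[(F\circ T-F)\cdot B]$, where $B_i=\sum_j(w_jA_{ij}-\partial_jA_{ij})$. For a vector field $X$,
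$$\mathbb E_\gamma(w\cdot X-\operatorname{div}X)^2=\mathbb E_\gamma|X|^2+\mathbb E_\gamma\operatorname{tr}\big((DX)^2\big).$$
Applying this to the rows of $A$ gives
$$\mathbb E_\gamma|B|^2\le\mathbb E_\gamma\|A\|_F^2+\sum_k\mathbb E_\gamma\|\partial_kA\|_F^2\le2Na^2.$$
So the third term is at most $2\ell a\sqrt{NK}$ in absolute value. ∎

### B. Proof of Theorem 3

We prove a version that allows small errors.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $L,\delta,\alpha,\beta$ be as in Theorem 3, and put $\theta=c_0\delta/L^3$. Let $F,F^*:\mathbb R^N\to\mathbb R^N$ be $L$-Lipschitz. Let $\nu$ be a measure on pairs $(w,w')$ whose two marginals are at most $\gamma$. Suppose that, $\nu$-almost everywhere,*
$$|w'-F(w)|\le\theta\sqrt N,\qquad|w-F^*(w')|\le\theta\sqrt N,\tag{3}$$
$$\|DF(w)J_\alpha-J_\beta DF^*(w')^T\|_1\le\theta N.\tag{4}$$
*Then $\nu$ has total mass at most $e^{-\theta^2N}$.*

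Theorem 3 follows by taking $F$ and $F^*$ to be Kirszbraun extensions of $\Psi$ and $\Psi^{-1}$, and $\nu$ to be the image of $\mu$ under $w\mapsto(w,\Psi(w))$. The left sides of (3) and (4) then vanish.

*Proof.* Suppose that the mass is larger, and normalize $\nu$. Let $\mathbb E$ denote expectation over the resulting random pair $(w,w')$. Both marginals are at most $e^K\gamma$ with $K=\theta^2N$. They are therefore within $\theta\sqrt{2N}$ of $\gamma$ in $W_2$.

**Step 1: test maps.** Put $\sigma=1/(8L^2)$. Let
$$P_\sigma F(w)=\int F(e^{-\sigma}w+b\zeta)\,d\gamma(\zeta),\qquad b^2=1-e^{-2\sigma}\ge\sigma.$$
For $t\in\mathbb R$, define
$$G_t(w)=e^{tJ_\beta}(P_\sigma F)(e^{-tJ_\alpha}w),\qquad\varphi(t)=\mathbb E_\gamma[F\cdot G_t].$$
Fix $t$, and write $G=G_t$ and $G^*=G\circ F^*$. Then $G$ is smooth and $L$-Lipschitz, and $G^*$ is $L^2$-Lipschitz. We have
$$DP_\sigma F(w)=e^{-\sigma}b^{-1}\int F(e^{-\sigma}w+b\zeta)\,\zeta^T\,d\gamma(\zeta),$$
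so Bessel's inequality gives
$$\|DG(w)-DG(\tilde w)\|_F\le L\sigma^{-1/2}|w-\tilde w|\le3L^2|w-\tilde w|.\tag{5}$$

By (3) and the $W_2$ bounds,
$$\|G\|_{L^2(\gamma)}\le\|F\|_{L^2(\gamma)}\le(1+CL\theta)\sqrt N.$$
Since $L^2\theta\le c_0$, the same bounds show that for small $c_0$ the root mean square norms of $w'$, $F(w)$, $G(w)$ and $G^*(w')$ are at most $2\sqrt N$. So are the $L^2(\gamma)$ norms of $F$, $G$ and $G^*$.

Let $\mathcal J$ be the set of indices $j$ with $\operatorname{dist}(\beta_j,\Lambda(\alpha))\ge\delta$. It accounts for at least $N/2$ real coordinates. The same comparison, restricted to these coordinates, gives
$$\Big(\sum_{j\in\mathcal J}\mathbb E_\gamma|F_j|^2\Big)^{1/2}\ge\sqrt{N/2}-CL\theta\sqrt N\ge\tfrac12\sqrt N.\tag{6}$$

**Step 2: $\varphi$ varies slowly.** Write $X\approx Y$ when $|X-Y|\le CL^3\theta N$. For each real component $G_i$, the field $J_\alpha\nabla G_i$ is divergence free. Gaussian integration by parts gives the two equalities in the chain
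$$\begin{aligned}
-\mathbb E_\gamma[F\cdot DG\,J_\alpha w]&=\mathbb E_\gamma\operatorname{tr}(DF\,J_\alpha DG^T)\\
&\approx\mathbb E\operatorname{tr}\big(DF(w)J_\alpha DG(w)^T\big)\\
&\approx\mathbb E\operatorname{tr}\big(J_\beta DF^*(w')^TDG(w)^T\big)\\
&\approx\mathbb E\operatorname{tr}\big(J_\beta DG^*(w')^T\big)\\
&\approx\mathbb E_\gamma\operatorname{tr}\big(J_\beta(DG^*)^T\big)=\mathbb E_\gamma[G^*\cdot J_\beta w].
\end{aligned}$$
The four approximations are justified as follows.

1. Apply Lemma 1 with $A=DG\,J_\alpha^T$, $\ell=L$ and $a=6L^2$, using (5).
2. Use (4) and $\|DG\|\le L$.
3. Replace $DG(w)$ by $DG(F^*(w'))$. By (3) and (5), this costs at most $2L\sqrt N\cdot3L^2\theta\sqrt N$.
4. Apply Lemma 1 to $G^*$, with $A=J_\beta$, $\ell=L^2$ and $a=2$.

Next, the $W_2$ bounds, (3), the norm bounds of Step 1 and the Cauchy–Schwarz inequality give
$$\mathbb E_\gamma[G^*\cdot J_\beta w]\approx\mathbb E[G^*(w')\cdot J_\beta w']\approx\mathbb E[G(w)\cdot J_\beta F(w)]\approx\mathbb E_\gamma[G\cdot J_\beta F].$$
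The last expression equals $-\mathbb E_\gamma[F\cdot J_\beta G]$. Since $\partial_tG_t=J_\beta G-DG\,J_\alpha w$, we conclude that
$$|\varphi'(t)|\le CL^3\theta N=Cc_0\delta N\qquad\text{for all }t.\tag{7}$$

**Step 3: nonresonance forces $\varphi$ to vary.** Expand the complex components of $F$ as $F_j=\sum_{a,b}f_{jab}h_{ab}$. Then
$$\varphi(0)-\varphi(t)=\sum_{j,a,b}|f_{jab}|^2e^{-\sigma(|a|+|b|)}\Big(1-\cos\big(t(\beta_j-(a-b)\cdot\alpha)\big)\Big),$$
and every term is nonnegative. Moreover,
$$\sum_{j,a,b}(|a|+|b|)|f_{jab}|^2=\mathbb E_\gamma\|DF\|_F^2\le NL^2.$$
Together with (6), this shows that the terms with $j\in\mathcal J$ and $|a|+|b|\le8L^2$ satisfy $\sum|f_{jab}|^2\ge N/4-N/8$.

For each such term, the exponential factor is at least $1/e$. Its frequency has modulus at least $\delta$, so the cosine has mean at most $1/2$ over $t\in[0,2/\delta]$. The mean of $\varphi(0)-\varphi(t)$ over this interval is therefore at least $N/(16e)$. By (7) it is at most $Cc_0N$. This is a contradiction when $c_0$ is small. ∎

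### C. Equivariant maps are tame

Let $\Psi$ be $C^1$ and commute with the action of $O(n)\times O(n)$ on $(Z_1,Z_2)$. Consider the orthogonal map of block $b$ that fixes the columns of $Z_b$ and equals $-I$ on their orthogonal complement. It fixes $u$, so it fixes $\Psi(u)$. Hence, when $w,w'\in\mathcal T$,
$$Z_b'=Z_bA_b,\qquad A_b=(Z_b^TZ_b)^{-1}Z_b^TZ_b',\qquad\|A_b\|\le2.$$
Let $\lambda(u)\in[-1,1]^8$ list the entries of $A_1/2$ and $A_2/2$, and let $F_\lambda$ be the corresponding linear map of $w$. Then $\|F_\lambda\|\le4$ and $\|F_\lambda-F_{\tilde\lambda}\|\le4|\lambda-\tilde\lambda|_\infty$. On $\mathcal T$ we have $|w|\le\sqrt{8n}\le d$, so $\Psi$ is $(4,8)$-tame.

The exact flow and the kinetic and potential flows commute with this action. So do all their compositions.

### D. Proof of Theorem 2

Put $N=4n$, $w_j=v_j+iz_j$ and $Q=8L^2$. Let $\omega(s)$ be the vector with $n$ entries $e^s$ followed by $n$ entries $e^{-s}$. Then
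$$\Lambda_s:=\Lambda(\omega(s))=\{k_1e^s+k_2e^{-s}:\ k_1,k_2\in\mathbb Z,\ |k_1|+|k_2|\le Q\}.$$
Call $(s,s')$ *$\delta$-nonresonant* if $e^{s'}$ or $e^{-s'}$ lies at distance at least $\delta$ from $\Lambda_s$. This property depends only on $|s|$ and $|s'|$.

Let $(X_k)$ be the position chain started from $\pi$, which is reversible. Let $s_k$ be the value of the profile at $X_k$.

**Lemma 2.** *For $0<\delta\le1$,*
$$\mathbb P\big((s_0,s_1)\text{ is $\delta$-nonresonant}\big)\le d^{Cr}e^{-cd\delta^2/L^6}.$$

*Proof.* We may fix $\Psi$. We may also assume that
$$d\delta^2\ge C_1rL^6\tag{8}$$
for a large absolute constant $C_1$, since otherwise the bound exceeds one for suitable $C$.

A rejected move is never nonresonant. The accepted moves have measure $d\mu=\min(1,e^{-\Delta H})\,d\gamma$. Since $\Psi$ preserves volume, $\mu\le\gamma$ and $\Psi_*\mu\le\gamma$. Discarding mass at most $Ce^{-cd}$, we restrict to $w,w'\in\mathcal T$.

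Let $\Pi(u)$ be the matrix of Poisson brackets of the coordinates $u$. Its $(w,w)$ block is $\varepsilon^{-1}J_{\omega(s)}$. Symplecticity says that $D\Psi\,\Pi(u)=\Pi(u')D\Psi^{-T}$. Take the $(w,w)$ block of this identity. The two coordinates $(x,\xi)$ contribute rank at most two to each side, so
$$\operatorname{rank}\left(\frac{\partial w'}{\partial w}J_{\omega(s)}-J_{\omega(s')}\Big(\frac{\partial w}{\partial w'}\Big)^T\right)\le4.$$
Here $\partial w/\partial w'$ is the $(w,w)$ block of $D\Psi^{-1}$.

Put $F^*_\lambda=RF_\lambda R$, $\lambda=\lambda(u)$ and $\lambda'=\lambda(Ru')$. Since $\Psi(Ru')=Ru$ and $R\mathcal T=\mathcal T$, tameness gives both $w'=F_\lambda(w)$ and $w=F^*_{\lambda'}(w')$. On differentiating, the dependence of $\lambda$ and $\lambda'$ on the point contributes rank at most $r$ to each identity. Therefore
$$DF_\lambda(w)J_{\omega(s)}-J_{\omega(s')}DF^*_{\lambda'}(w')^T\tag{9}$$
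has rank at most $2r+4$. Its operator norm is at most $4L$, however large the derivatives of $\lambda(\cdot)$ may be. Its nuclear norm is thus at most $4L(2r+4)$.

Partition the range of $(s,s',\lambda,\lambda')$ into at most $d^{Cr}$ cubes of side $d^{-4}$. In each cube that meets the nonresonant event, freeze these four parameters at their values at one point of that event. This defines $\alpha,\beta,F,F^*$, and half of the $\beta_j$ are at distance at least $\delta$ from $\Lambda(\alpha)$.

Freezing changes $F_\lambda(w)$ and $F^*_{\lambda'}(w')$ by at most $1/d$. It changes (9) by at most $4/d+4L/d^4$ in operator norm. So throughout the cube, the left sides of (3) are at most $1/d$ and the left side of (4) is at most $CLr$. By (8), both (3) and (4) hold when $C_1$ is large.

Apply Proposition 1 to the image under $u\mapsto(w,w')$ of the part of $\mu$ in this cube. Summing over the cubes proves the lemma. ∎

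We now prove the theorem. We may assume that $d\ge16$, since $t_{\rm mix}\ge1$, and that $k=t_{\rm mix}$ is finite. Under $\pi$ we have $2U\sim\chi^2_d$, so Chebyshev's inequality gives $\pi(U>d)\le1/8$. The definition of $t_{\rm mix}$ then yields
$$\mathbb P(s_0=0,\ |s_k|=\log2)\ge\big(\tfrac14-\tfrac18\big)^2=\tfrac1{64}.\tag{10}$$

**The exponential bound.** We have $\Lambda_0\subset\mathbb Z$, so $(0,\pm\log2)$ is $\frac12$-nonresonant. By Lemma 2,
$$\mathbb P(s_0=0,\ s_1\ne0)\le\eta+d^{Cr}e^{-cd/L^6}.$$
The event in (10) requires such a transition at one of $k$ steps. A union bound gives the second term in the theorem.

**The polynomial bound.** Put $a_*=1/(64Q^2)$ and $f(s)=\min(|s|,a_*)$. We claim that if $|f(s)-f(s')|\ge t>0$, then $(s,s')$ or $(s',s)$ is $t/4$-nonresonant.

Let $a<b$ be the numbers $|s|$ and $|s'|$ in increasing order. Then $a<a_*$ and $b-a\ge t$. For $0\le\varsigma\le\log2$, each element of $\Lambda_\varsigma$ is within $2Q\varsigma$ of the integer $k_1+k_2$. There are two cases.

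- *Suppose $b\ge8Qa_*$.* We have $\operatorname{dist}(e^{-b},\mathbb Z)=1-e^{-b}\ge b/2$. Hence $\operatorname{dist}(e^{-b},\Lambda_a)\ge b/2-2Qa_*\ge b/4\ge t/4$.
- *Suppose $b<8Qa_*$.* Then $2Qb<1/4$, so the elements of $\Lambda_b$ with $k_1+k_2\ne1$ are at distance at least $1/2$ from $e^a$. The other elements equal $\cosh b+j\sinh b$ with $j$ odd, and so lie outside $(e^{-b},e^b)$. Their distance from $e^a$ is at least $(b-a)/2$. Hence $\operatorname{dist}(e^a,\Lambda_b)\ge t/4$.

This proves the claim. Since $(s_0,s_1)$ is exchangeable, Lemma 2 gives
$$\mathbb E\big(f(s_1)-f(s_0)\big)^2\le\int_0^{a_*}2t\min\big(1,\,2d^{Cr}e^{-cdt^2/L^6}\big)\,dt\le\frac{CL^6r\log d}{d}.$$
For a stationary reversible chain, the spectral theorem and the inequality $1-t^k\le k(1-t)$ on $[-1,1]$ give
$$\mathbb E\big(f(s_k)-f(s_0)\big)^2\le k\,\mathbb E\big(f(s_1)-f(s_0)\big)^2.$$
By (10), the left side is at least $a_*^2/64=cL^{-8}$. Hence $k\ge cd/(L^{14}r\log d)$. ∎

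### E. Proof of Theorem 1

**The limiting maps.** Put $Y=\Omega(x)^{-1}z$ and $g=\bar x+\bar z\cdot\Omega^{[1]}\bar Y$. In the coordinates $u$, these are smooth functions that do not involve $\varepsilon$. Scheme (2) becomes
$$\begin{aligned}
\tau=2:&\quad\Delta x=2\bar\xi,&&\Delta\xi=-2g,&&\varepsilon\Delta Y=2\bar v,&&\varepsilon\Delta v=-2\bar\Omega\bar z;\\
\tau=2\varepsilon:&\quad\Delta x=2\varepsilon\bar\xi,&&\Delta\xi=-2\varepsilon g,&&\Delta Y=2\bar v,&&\Delta v=-2\bar\Omega\bar z.
\end{aligned}$$
We call these the long and the short step. Both systems are smooth up to $\varepsilon=0$.

At $\varepsilon=0$, the long step forces $\bar v=\bar z=0$. Its unique solution is
$$(x',\xi',w')=(\xi,-x,-w).$$
The short step forces $(x',\xi')=(x,\xi)$. With $\omega_j=e^{\pm s(x)}$, its unique solution is the rotation
$$z_j'=\frac{(1-\omega_j^2)z_j+2\omega_jv_j}{1+\omega_j^2},\qquad v_j'=\frac{(1-\omega_j^2)v_j-2\omega_jz_j}{1+\omega_j^2}.$$
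Solving the linearized systems in the same order shows that both solutions are nondegenerate. Both limiting maps preserve volume.

Every solution satisfies $|u'|=|u|$. Compactness and the implicit function theorem therefore show that, on any fixed ball and for small $\varepsilon$, the solution is unique, nondegenerate and smooth in $(\varepsilon,u)$. Thus $E(\varepsilon)\to\infty$, and both maps converge to their limits in $C^1$ on compact sets. In particular, their Jacobian determinants tend to one. The probability of a rejection in $k$ iterations then tends to zero, uniformly over starting points with $U\le d$.

**The limiting chain.** Fix a sequence of $k$ step types that contains both types, and let $j\ge1$ be its number of short steps. The excluded sequences have total probability $2^{1-k}$.

At $\varepsilon=0$, the final value $x_k$ is standard normal. Conditionally on the path of $x$, we have $z_k\sim\mathcal N(Az_0,I-A^2)$ for a diagonal matrix $A$. Since $\omega_i\in[\frac12,2]$, this matrix satisfies $\|A\|\le(3/5)^j$.

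The law $\mathcal N(0,I)$ is the mixture of $\mathcal N(A\zeta,I-A^2)$ over $\zeta\sim\gamma$. Two Gaussians with a common covariance at least $\frac{16}{25}I$ differ in total variation by at most the distance between their means. So the law of $(x_k,z_k)$ is within
$$(3/5)^j\big(|z_0|+\sqrt d\big)\le(3/5)^j(1+\sqrt2)\sqrt d\tag{11}$$
of $\gamma$ in total variation.

**Passage to the limit.** Keep the same sequence of step types. Let $\varepsilon\to0$ along any sequence, with starting points that converge in the ball $x^2+|z|^2\le2d$. When all moves are accepted, $(x_k,z_k)$ is a function of the $k$ momenta, and this function converges in $C^1$ on compact sets.

Single out $\xi$ at the last long step and $v$ at the last short step, and fix all other momenta. The limiting function of $(\xi,v)$ is a diffeomorphism of $\mathbb R^d$. Indeed, $x_k=\xi$, and $z_k$ is affine in $v$ with an invertible diagonal coefficient.

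Maps that converge locally in $C^1$ to a diffeomorphism are eventually injective on each ball. By the change of variables formula and Scheffé's lemma, their images of $\gamma$ converge in total variation. Integrating over the other momenta gives the same convergence for the law of $(x_k,z_k)$. By compactness of the ball, (11) therefore holds up to an error that tends to zero uniformly in the starting point.

Finally, $\mathbb E(3/5)^j=(4/5)^k$, so averaging over the step types gives
$$\limsup_{\varepsilon\to0}\ \sup_{U(q)\le d}\|P^k(q,\cdot)-\pi\|_{TV}\le2^{1-k}+(1+\sqrt2)\sqrt d\,(4/5)^k\le4\sqrt d\,e^{-k/5}\le\frac\kappa2.$$
This proves the theorem. ∎

### F. Sharpness of Theorem 3

Let $m$ be even and $\alpha=(1,\dots,1)$. Let half of the $\beta_j$ equal $e^s$ and the other half $e^{-s}$, with $0<s\le\log2$. Theorem 3 applies with $\delta=s/2$.

**The exponent.** The map $w_j\mapsto\sqrt{\beta_j}\,w_j$ satisfies the hypotheses with $L=\sqrt2$. Its image of $\gamma$ has relative entropy $m(\cosh s-1)\le Ns^2$ with respect to $\gamma$. By the Bretagnolle–Huber inequality, it matches mass at least $\frac12e^{-4N\delta^2}$.

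**The Lipschitz constant.** Let $s=\log2$. We cut and rearrange, in the spirit of [14, 15]. For $h>0$, let $T$ translate each square $h(i,j)+(0,h)^2$ onto
$$h\big(\lfloor i/2\rfloor,\ 2j+(i\bmod2)\big)+(0,h)^2.$$
This permutes the squares of the grid. Pair each coordinate of frequency $2$ with one of frequency $1/2$, and on each pair set
$$\Psi(z,v)=\big(\operatorname{diag}(2,\tfrac12)\,T(z),\ v\big).$$
Then $D\Psi J_\alpha D\Psi^T=J_\beta$. The map is injective and volume preserving, and it moves each pair by at most $Ch$.

Let $S$ be the set on which every $z_j$ is farther than $h/(2N)$ from $h\mathbb Z$. Within each pair, distinct trimmed squares are at least $h/(2N)$ apart, and so are their images. Hence $\Psi$ is $CN$-bi-Lipschitz on $S$.

As $h\to0$, we have $\gamma(S)\to(1-1/N)^{N/2}\ge1/2$, and $\Psi$ tends uniformly to the identity. For small $h$, the measure on $S$ whose density is the smaller of the Gaussian densities at $w$ and $\Psi(w)$ therefore has mass at least $1/3$. It and its image are both dominated by $\gamma$. ∎
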